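\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\inj}{inj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mult}{\underline{\operatorname{mult}}}

\title{Graph Invariants Beyond Message Passing:\\
Taylor Patterns, Matrix Multiplication, and Width Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing processes a weighted graph on $n$ nodes in quadratic time and
is limited by the Weisfeiler--Leman test (1-WL).  The standard smooth,
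exactly invariant models that overcome this limit cost at least a matrix
product.  We show that this cost is necessary, whatever algorithm evaluates
the model.  Let $f$ be a smooth invariant whose order-$K$ Taylor polynomial at
the empty graph separates two 1-WL-equivalent graphs, where $K\le n/8$.  Then
the third derivative of $f$ at a single point contains a
matrix-multiplication tensor.  Every program for $f$, with arbitrary smooth
gates and comparisons, uses $\Omega(n^\omega/K)$ operations.  Every
message-passing network or graph transformer for $f$ has depth times width
$\Omega(n/K)$, even with unique node identifiers and exact real states.
Neither bound uses a complexity hypothesis.  For analytic models that are
consistent across graph sizes, $K$ is constant and both exponents are optimal.
Such a model can therefore exceed 1-WL in time $n^{2+o(1)}$ if and only if
$\omega=2$.  The argument extends from triangles to all graph minors.  It shows
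that homomorphism counts are the cheapest analytic separators.  It also shows
that polynomial cost forces bounded WL dimension up to Taylor order
$n^{1-\varepsilon}$, unless clique polynomials have bounded exponent.  A
polynomial built from signs of Latin squares shows that, if $\omega>2$, some
polynomial dependence on $K$ is unavoidable.
\end{abstract}

\section{Introduction}

A weighted graph is stored as a matrix $W\in\R^{n\times n}$, and a prediction
about the graph should not depend on the order of its nodes.  Message passing
obtains this invariance from updates of the form
\begin{equation}
z_i\leftarrow g\Bigl(z_i,\ \sum_j\mu(z_i,z_j,W_{ij},W_{ji})\Bigr),
\label{eq:mpnn}
\end{equation}
followed by a sum over nodes.  A layer of fixed width costs $O(n^2)$, the size
of the input.  Its power is bounded by 1-WL, so it cannot distinguish a
hexagon from two triangles \citep{xu2019,morris2019}.

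Higher-order networks overcome this limit with a matrix product,
\begin{equation}
Z_{ij}\leftarrow\sum_l X_{il}Y_{lj}
\label{eq:ppgn}
\end{equation}
\citep{maron2019}.  Substructure counts and subgraph networks also incur
superquadratic costs on dense inputs \citep{bouritsas2023,bevilacqua2022}.
Node identifiers increase the power of Eq.~\eqref{eq:mpnn} cheaply
\citep{loukas2020,abboud2021}, but the output then depends on the identifiers
unless invariance is learned \citep{bechler2025}.  Combining expressive power
with scalability is a standing problem in graph learning \citep{morris2023}.
We ask whether any smooth, exactly invariant model can exceed 1-WL at the cost
of message passing.

Known limits on expressive power usually assume that every layer is
equivariant.  An algorithm has more freedom.  It may sort nodes, pivot, or
exploit cancellations, provided that its final value is invariant.  We
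therefore study the function itself, near graphs with many automorphisms.  At
such a graph, symmetry determines a suitable restriction of a derivative up to
one scalar.  The Taylor expansion at the empty graph shows that this scalar
cannot always vanish.

The results fall into three groups.
\begin{itemize}
\item The Taylor polynomial of an invariant is a combination of homomorphism
counts.  If one of its patterns has a minor $H$, then one derivative of order
$|E(H)|$ restricts to the tensor that counts copies of $H$
(Theorem~\ref{thm:extract}).  The size of the pattern enters only linearly,
through the number of nodes used.
\item Exceeding 1-WL forces a triangle minor.  This gives a time bound
$\Omega(n^\omega/K)$ for arbitrary programs (Theorem~\ref{thm:time}) and a
depth--width bound $\Omega(n/K)$ for networks with identifiers
(Theorem~\ref{thm:width}).  For every pair of graphs that 2-WL distinguishes
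and 1-WL does not, the best exponent of a size-consistent analytic separator
is exactly $\omega$.
\item Exceeding higher levels forces larger minors.  A size-consistent
analytic separator is never cheaper than some homomorphism count that
separates the same pair (Theorem~\ref{thm:hom}).  Under an algebraic clique
hypothesis, no such model of polynomial cost separates all graphs of maximum
degree three (Theorem~\ref{thm:hierarchy}).
\end{itemize}

The closest earlier result is complexity monotonicity: a finite linear
combination of homomorphism counts is as hard as each of its terms
\citep{cdm2017}.  Together with the minor reductions of \citet{marx2010}, it
already reduces triangle counting to any fixed combination that exceeds 1-WL.
Its overhead grows at least exponentially with the pattern size, and
\citet{curticapy2024} lowers this to an exponential in the maximum degree.
Our extraction has neither dependence, and it applies to smooth functions and
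to programs that branch.  Lower bounds for symmetric circuits restrict the
computation as well as its output \citep{anderson2017,dawar2025}.  The results
here do not prove $\omega>2$, and they do not cover nonsmooth or approximately
invariant functions.  Appendix~\ref{app:prior} compares the assumptions in
detail.

\section{Setup and Scope}

The diagonal of $W$ holds scalar node features.  A function $f$ is
\emph{invariant} if $f(PWP^\top)=f(W)$ for every permutation matrix $P$.
Functions of undirected graphs are included by composition with
$W\mapsto(W+W^\top)/2$.

A \emph{pattern} $F$ is a nonempty finite directed multigraph, taken up to
isomorphism, with loops allowed and no isolated vertices.  A pattern with $j$
edges has at most $2j$ vertices.  Its homomorphism polynomial is
\begin{equation}
\hom_F(W)=\sum_{\varphi:V(F)\to[n]}\ \prod_{(u,v)\in E(F)}
W_{\varphi(u)\varphi(v)}.
\label{eq:hom}
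\end{equation}
The \emph{shadow} of $F$ is its underlying simple undirected graph.  Treewidth
and minors of a pattern always refer to its shadow.

For $A,B\in\R^{n\times n}$, write $A\equiv_kB$ if $\hom_F(A)=\hom_F(B)$ for
every pattern of treewidth at most $k$.  On simple graphs this is
indistinguishability by $k$-WL \citep{dvorak2010,dell2018}.  In our
convention, 1-WL is color refinement and 2-WL is the test associated with
Eq.~\eqref{eq:ppgn}, also called 3-WL in the learning literature.  On weighted
graphs, equivalence under color refinement with edge labels $(W_{ij},W_{ji})$
implies $\equiv_1$, by induction on rooted trees.

\begin{definition}[Separation order]
Let $f$ be invariant and $C^K$ near zero.  It \emph{separates $A$ and $B$ at
order $K$} if $f(tA)-f(tB)$ is not $o(t^K)$ as $t\downarrow0$.  It
\emph{exceeds $k$-WL at order $K$} if this holds for some $A\equiv_kB$.
\end{definition}

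A polynomial of degree $K$ with $f(A)\ne f(B)$ separates the pair at order
$K$.  A real-analytic function with $f(A)\ne f(B)$ separates it at some finite
order, since $t\mapsto f(tA)-f(tB)$ is analytic and not identically zero.

\begin{definition}[Consistent analytic family]
Invariant real-analytic functions $f_n:\R^{n\times n}\to\R$ form a
\emph{consistent analytic family} if one of the following identities holds at
all sizes:
\begin{equation}
f_{n+1}(W\oplus0)=f_n(W)+b_n,
\qquad\text{or}\qquad
f_{ns}(W\otimes J_s)=f_n(W).
\label{eq:consistent}
\end{equation}
Here $b_n$ is a constant and $J_s$ is the $s\times s$ all-ones matrix.
\end{definition}

We call these operations \emph{padding} and \emph{duplication}.  The first
identity holds for models that are additive over disjoint unions, and the
second for models defined on graphons.  Both are standard forms of
transferability \citep{levin2025}.  The main lower bounds hold at a single
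size; consistency serves only to carry a separation from one size to larger
ones.

\begin{definition}[Programs and cost]
A \emph{program} is a finite computation tree whose initial registers are its
inputs.  A step forms a real affine combination of registers, branches on the
sign of a register, or applies a \emph{gate}, which may be any $C^\infty$
function on an open subset of $\R^2$.  Gates must be evaluated inside their
domains, and each leaf outputs a register.  The cost is the largest number of
gates on a path.  We write $\cost(f)$ for the least cost of a program that
computes $f$ on some neighborhood of zero.  The \emph{exponent} of a family is
$\limsup_n\log\cost(f_n)/\log n$.
\end{definition}

Multiplication, division, exponentials, and smooth activations have unit cost.
Linear layers, ReLU, maxima, and sorting are free.  A program may depend
arbitrarily on $n$ and need not respect any symmetry.  These conventions
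strengthen the lower bounds; our upper bounds count all arithmetic operations.
Inputs are dense and weighted, so the results do not constrain algorithms that
work only on sparse or binary graphs.

\section{Taylor Patterns and Their Minors}

Let $P_j(W)=D^jf(0)[W,\ldots,W]/j!$ be the degree-$j$ Taylor form of $f$.  Its
expansion in homomorphism polynomials is classical
\citep{lovasz2012,diao2015,puny2023}.

\begin{lemma}[Pattern expansion]
\label{lem:expand}
Let $f$ be invariant and $C^K$ near zero, with $n\ge2K$.  For $1\le j\le K$
there are unique coefficients such that
\begin{equation}
P_j=\sum_{|E(F)|=j}c_F\hom_F.
\label{eq:expand}
\end{equation}
Say that $F$ \emph{occurs} if $c_F\ne0$.  If $f$ separates $A$ and $B$ at order
$K$, then some occurring pattern has $\hom_F(A)\ne\hom_F(B)$.  If also
$A\equiv_kB$, this pattern has treewidth greater than $k$.
\end{lemma}

\begin{proof}
Let $\inj_F$ be the part of Eq.~\eqref{eq:hom} with injective $\varphi$.
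Because $n\ge2j$, the polynomials $\inj_F$ with $j$ edges are positive
multiples of the distinct orbit sums of degree-$j$ monomials.  They therefore
form a basis of the invariant forms of degree $j$.  Grouping maps by their
fibers writes $\hom_F$ as $\inj_F$ plus terms $\inj_{F'}$ with fewer vertices.
This change of basis is unitriangular, which proves Eq.~\eqref{eq:expand}.
Separation at order $K$ gives $P_j(A)\ne P_j(B)$ for some $j\le K$, and the
remaining claims follow.
\end{proof}

\begin{lemma}[Persistence across sizes]
\label{lem:persist}
Suppose a consistent analytic family has $f_{n_0}(A)\ne f_{n_0}(B)$.  There
are $K$ and $n_1$ such that the following holds for all multiples $n$ of $n_1$.
The patterns with at most $K$ edges that occur in $f_n$ do not depend on $n$,
their coefficients have magnitude $\Omega(n^{-2K})$, and one of them has
$\hom_F(A)\ne\hom_F(B)$.  If $A\equiv_kB$, then $f_n$ exceeds $k$-WL at order
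$K$.
\end{lemma}

\begin{proof}
Choose $K$ so that $f_{n_0}$ separates the pair at order $K$, and put
$n_1=2Kn_0$.  By Eq.~\eqref{eq:consistent}, $f_n$ separates the padded or
duplicated pair at the same order.  The identities
\[
\hom_F(W\oplus0)=\hom_F(W),\qquad
\hom_F(W\otimes J_s)=s^{|V(F)|}\hom_F(W)
\]
show that the same patterns distinguish the new pair and the old one.  They
also show, by uniqueness in Lemma~\ref{lem:expand}, that the coefficient of
$F$ at size $n$ is its coefficient at size $n_1$ times $1$ or
$(n_1/n)^{|V(F)|}$.
\end{proof}

Let $H$ be a simple graph without isolated vertices.  Give each vertex $a$ a
side length $r_a$ and each edge $e=ab$ a variable matrix
$X_e\in\R^{r_a\times r_b}$.  The \emph{graph tensor} of $H$ is
\begin{equation}
T_H(X)=\sum_{i\in\prod_a[r_a]}\ \prod_{e=ab\in E(H)}X_e(i_a,i_b).
\label{eq:tensor}
\end{equation}
Reversing an edge only transposes its matrix.  We write $T_{H,r}$ when all
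sides equal $r$.  For a triangle, $T_H$ is the matrix-multiplication tensor
$\tr(XYZ)$.  Recall that $H$ is a minor of a graph when that graph contains
disjoint connected \emph{branch sets} $B_a$, with an edge between $B_a$ and
$B_b$ for every $ab\in E(H)$.

\begin{theorem}[Minor extraction]
\label{thm:extract}
Let $f$ be as in Lemma~\ref{lem:expand}.  Let $H$ have $m\ge1$ edges and
maximum degree $\Delta$, and put $q=2^{\Delta-1}$.  Suppose some pattern
occurring in $P_j$ has $H$ as a minor, and let $F_0$ be such a pattern with the
most vertices.  Fix any branch sets $B_a$ in $F_0$ and any side lengths with
\begin{equation}
\Bigl|V(F_0)\setminus\bigcup_aB_a\Bigr|+q\sum_a|B_a|\,r_a\le n.
\label{eq:budget}
\end{equation}
There are linear maps $X_e\mapsto U_e(X_e)\in\R^{n\times n}$, supported on
disjoint sets of unordered node pairs, such that every neighborhood of zero
contains a point $W_*$ with
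\begin{equation}
D^mf(W_*)\bigl[(U_e(X_e))_{e\in E(H)}\bigr]=c\,T_H(X)
\quad\text{for all }X,\qquad c\ne0.
\label{eq:extract}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Construction.}
Choose a spanning tree of each branch set and represent each tree edge by one
edge of $F_0$.  Call these edges \emph{ties}.  For each $ab\in E(H)$, choose
one edge of $F_0$ between $B_a$ and $B_b$.  Call it a \emph{carrier} and
identify it with $ab$, oriented accordingly.  All other edges of $F_0$ are
\emph{fillers}.

Let $Q=\{\pm1\}^{\Delta-1}$, so $|Q|=q$.  At a vertex $a$ of $H$ with degree
$\delta$, assign the coordinate functions $x_1,\ldots,x_{\delta-1}$ on $Q$ to
the first $\delta-1$ incident edges, and their product to the last.  Denote
these functions by $\chi_{a,e}$.  For every set $I$ of edges at $a$,
\begin{equation}
\sum_{x\in Q}\prod_{e\in I}\chi_{a,e}(x)=
\begin{cases}
q,&I\text{ is empty or contains all edges at }a,\\
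0,&\text{otherwise}.
\end{cases}
\label{eq:characters}
\end{equation}

Assign disjoint blocks of nodes to the vertices of $F_0$.  Each $u\in B_a$
receives a copy of $N_a=[r_a]\times Q$, and every other vertex receives one
node.  Equation~\eqref{eq:budget} makes this possible.  For an edge $e=(u,v)$
of $F_0$, let $U_e$ vanish outside block $(u,v)$.  On that block it is the
identity if $e$ is a tie and the all-ones matrix if $e$ is a filler.  If
$e=ab$ is a carrier, its entry at $((i,x),(i',x'))$ is
\begin{equation}
X_e(i,i')\,\chi_{a,e}(x)\,\chi_{b,e}(x').
\label{eq:carrier}
\end{equation}
Different carriers join different pairs of branch sets, so their supports are
disjoint as claimed.

\emph{The derivative at zero.}
We first show that
\begin{equation}
D^jf(0)\bigl[(U_e)_{e\in E(F_0)}\bigr]=\gamma\,T_H(X),
\label{eq:origin}
\end{equation}
where $\gamma$ is a positive integer multiple of $c_{F_0}$.  By
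Eq.~\eqref{eq:expand}, the left side equals
\[
\sum_Fc_F\sum_{\beta}\ \sum_{\varphi:V(F)\to[n]}\
\prod_{e'=(u,v)\in E(F)}U_{\beta(e')}(\varphi(u),\varphi(v)),
\]
where $\beta$ ranges over bijections $E(F)\to E(F_0)$.  Fix an occurring $F$
and a bijection $\beta$ whose inner sum is nonzero.  The block supports force
a map $\pi:V(F)\to V(F_0)$ that sends the tail and head of each $e'$ to the
tail and head of $\beta(e')$.  Since patterns have no isolated vertices, $\pi$
is unique and surjective.  Each $\varphi(u)$ ranges over the block of $\pi(u)$.

Consider the connected components of the undirected graph on $V(F)$ formed by
the preimages of the ties.  A component lies above a single branch set or is
one vertex lying above no branch set.  On a component above $B_a$, the
identity matrices force a common label $(i,x)\in N_a$.  The summand depends on
$x$ only through the characters of the carrier ends in that component.  By
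Eq.~\eqref{eq:characters}, the component contains either none or all of the
carrier ends at $a$.

For each $a$, one component therefore contains all carrier ends at $a$.  These
components are branch sets for $H$ in $F$.  Maximality of $F_0$ gives
$|V(F)|\le|V(F_0)|$, so $\pi$ is bijective and $(\pi,\beta)$ is an isomorphism.
Conversely, each automorphism of $F_0$ has inner sum $q^{|V(H)|}T_H(X)$.  This
proves Eq.~\eqref{eq:origin}.

\emph{The derivative at a symmetric point.}
Put $W(t)=\sum_et_eU_e$, where the sum runs over ties and fillers and $t$ is
small.  Let $G=\prod_a\operatorname{Sym}(N_a)$, with the factor indexed by $a$
acting simultaneously on all blocks of $B_a$.  This group of node permutations
fixes $W(t)$.  Hence $D^mf(W(t))$, restricted to arbitrary matrices on the $m$
carrier blocks, is a $G$-invariant multilinear form.

A coefficient of this form has one index in $N_a$ for each carrier end at $a$.
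By invariance, it depends only on which indices coincide at each $a$.
M\"obius inversion on set partitions thus writes the form as a linear
combination of the following basic forms: partition the ends at each $a$, and
sum the product of matrix entries over all indices that are constant on every
part.  Now substitute Eq.~\eqref{eq:carrier}.  By Eq.~\eqref{eq:characters},
a basic form vanishes unless every partition has one part, and the remaining
form equals $q^{|V(H)|}T_H(X)$.  Therefore
\[
D^mf(W(t))\bigl[(U_e(X_e))_{e\in E(H)}\bigr]=c(t)\,T_H(X)
\]
for a scalar $c(t)$.  Taking all $X_e$ to be all-ones matrices shows that $c$
is $C^{j-m}$.  By Eq.~\eqref{eq:origin}, differentiating $c$ once in each of
its $j-m$ variables gives $\gamma\ne0$ at zero.  (If $j=m$, then $c=\gamma$.)
Thus $c(t)\ne0$ for some arbitrarily small $t$, and we take $W_*=W(t)$.
\end{proof}

In a cycle, two of the three branch sets can be single vertices.  Only one
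side of the resulting matrix product then shrinks with $K$.

\begin{corollary}[Cycles give matrix products]
\label{cor:cycle}
Let $f$ be invariant and $C^K$ near zero, with $K\le n/8$.  Put
$p=\lfloor n/(8K)\rfloor$ and $r=Kp$, so that $r\ge n/16$.  Suppose an
occurring pattern has a cycle in its shadow, as happens whenever $f$ exceeds
1-WL at order $K$.  Then Eq.~\eqref{eq:extract} holds in the form
\begin{equation}
D^3f(W_*)[U_1(X),U_2(Y),U_3(Z)]=c\tr(XYZ),
\label{eq:trace}
\end{equation}
with $X\in\R^{r\times p}$, $Y\in\R^{p\times r}$, and $Z\in\R^{r\times r}$.
\end{corollary}

\begin{proof}
A graph has treewidth greater than one exactly when it has a cycle, and
exactly when it has a triangle minor.  Apply Theorem~\ref{thm:extract} to the
triangle, for which $q=2$.  On a cycle in the shadow of $F_0$, use two adjacent
vertices as branch sets of side $r$ and the remaining path as a branch set of
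side $p$.  The left side of Eq.~\eqref{eq:budget} is at most $4r+4Kp=8Kp\le n$.
\end{proof}

\section{The Matrix-Multiplication Barrier}

A short program has a third derivative of low rank.  The \emph{rank} of a
trilinear form is the least number of products of three linear forms that sum
to it.  Its \emph{border rank} is the least $s$ for which it is a limit of
forms of rank at most $s$.  We use Bini's theorem: for every $r$, the form
$\tr(XYZ)$ on $r\times r$ matrices has border rank at least $r^\omega$
(\citealp{bini1980}; \citealp[Chapters~15 and~20]{bcs1997}).  Here $\omega$ is
the exponent of matrix multiplication, which is the same over $\R$ and
$\mathbb C$.  It satisfies $2\le\omega<2.372$ \citep{alman2025}, and a recent
preprint gives $\omega\le9/4$ \citep{openai2026}.

Call an input \emph{regular} if the program follows one path on a neighborhood
of it.  The next lemma adapts the truncation argument of \citet{strassen1973}
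to smooth gates and branching.

\begin{lemma}[Derivatives of short programs]
\label{lem:rank}
Let a program of cost $s$ compute $f$ on an open set $\Omega$.  Regular inputs
are dense in $\Omega$.  If $f$ is $C^3$, then $D^3f(W)$ has border rank at most
$10s$ at every $W\in\Omega$.
\end{lemma}

\begin{proof}
Start with any nonempty open subset of $\Omega$ and descend the tree.  At a
branch, the tested register is continuous on the current set.  Either it
vanishes identically, or it has a fixed nonzero sign on a smaller nonempty open
set.  Finitely many such steps reach a leaf, which proves density.

Fix a regular input and denote directional derivatives by subscripts.  For a
gate $y=g(w^1,w^2)$, with indices $a,b,c\in\{1,2\}$, the chain rule gives
\begin{align*}
y_{XY}&=\sum_ag_aw^a_{XY}+\sum_aw^a_X\Bigl(\sum_bg_{ab}w^b_Y\Bigr),\\
y_{XYZ}&=\sum_ag_aw^a_{XYZ}
+\sum_{a,b}g_{ab}\bigl(w^a_{XY}w^b_Z+w^a_{XZ}w^b_Y+w^a_{YZ}w^b_X\bigr)
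+\sum_{a,b}w^a_Xw^b_Y\Bigl(\sum_cg_{abc}w^c_Z\Bigr).
\end{align*}
Inputs have zero second derivative, and affine steps preserve spans.  By the
first identity, the second derivatives of all registers lie in the span of
$2s$ rank-one bilinear forms $\beta_i$.  By the second identity and induction,
every third derivative is
\[
\sum_{i=1}^{2s}\bigl(\beta_i(X,Y)\ell_i(Z)+\beta_i(X,Z)\ell_i(Y)
+\beta_i(Y,Z)\ell_i(X)\bigr),
\]
for linear forms $\ell_i$, plus a combination of $4s$ fixed rank-one trilinear
forms.  Its rank is at most $10s$.  Density and continuity of $D^3f$ give the
claim at all other inputs.
\end{proof}

\begin{theorem}[Time barrier]
\label{thm:time}
If $f$ exceeds 1-WL at order $K\le n/8$, then
\begin{equation}
\cost(f)\ge\frac{(n/16)^\omega}{10K}.
\label{eq:time}
\end{equation}
The same bound holds whenever an occurring pattern with at most $K$ edges has a
cycle in its shadow.
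\end{theorem}

\begin{proof}
Choose $W_*$ in Corollary~\ref{cor:cycle} inside a neighborhood on which the
program is correct.  Linear substitutions do not increase border rank, so the
rectangular form in Eq.~\eqref{eq:trace} has border rank at most $10\cost(f)$.
Since $r=Kp$, the $r\times r$ matrix-multiplication tensor is a sum of $K$
copies of this form.  Bini's theorem gives $r^\omega\le10K\cost(f)$.
\end{proof}

\begin{corollary}[The exact exponent beyond 1-WL]
\label{cor:exponent}
Let $A\equiv_1B$.  Every consistent analytic family that separates $A$ and $B$
has exponent at least $\omega$.  If $A\not\equiv_2B$, exponent $\omega$ is
attained.  In particular, a consistent analytic family of cost $n^{2+o(1)}$
that exceeds 1-WL exists if and only if $\omega=2$.
\end{corollary}

\begin{proof}
The lower bound combines Lemma~\ref{lem:persist} with Theorem~\ref{thm:time}.
For the upper bound, take a separating pattern $F$ of treewidth at most two.
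The family $\hom_F$ is consistent under padding.  To evaluate it, store a
vector at each vertex and a matrix at each shadow edge.  A graph of treewidth
at most two has a vertex of degree at most two.  Summing over that vertex is a
vector sum, a matrix--vector product, or a matrix product.  After parallel
factors are merged entrywise, the remaining graph is a minor of the previous
one.  Repeating this step uses $O(n^{\omega+\varepsilon})$ operations for every
$\varepsilon>0$.  The hexagon and the pair of triangles provide the example
needed for the last claim.
\end{proof}

\paragraph{Consequences for model design.}
Many architectures aim at a level of expressive power between 1-WL and 2-WL.
They can save memory, improve constants, and exploit sparsity.  Among
consistent analytic models on dense inputs, they cannot improve the exponent.
Separating one 1-WL-equivalent pair already requires the exponent that suffices
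for any pair distinguished by 2-WL.

The second part of Theorem~\ref{thm:time} also applies to the differentiable
acyclicity constraints used in causal structure learning.

\begin{corollary}[Acyclicity constraints]
\label{cor:dag}
Let $h$ be invariant and $C^K$ near zero on matrices with zero diagonal, where
$K\le n/8$.  Suppose $h$ vanishes on matrices with acyclic support, and $h(tC)$
is not $o(t^K)$ for the adjacency matrix $C$ of some directed cycle of length
at least three.  Then $h$ satisfies Eq.~\eqref{eq:time}.
\end{corollary}

The constraints of \citet{zheng2018} and \citet{bello2022} have $K=6$, as do
all truncations of their trace series that retain the cubic term.
Appendix~\ref{app:dag} gives the proof.

\section{Node Identifiers and the Width Barrier}

Equation~\eqref{eq:time} is superquadratic only if $\omega>2$.  For networks
that aggregate messages, we obtain a bound that does not involve $\omega$.

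\begin{definition}[Aggregation network]
A network with $S$ \emph{states} computes
\begin{equation}
y_l=\sum_{i\le j}\mu_{l,ij}(W_{ij},W_{ji},y_1,\ldots,y_{l-1})
\quad(1\le l\le S),\qquad f(W)=g(y_1,\ldots,y_S),
\label{eq:states}
\end{equation}
where $g$ and the $\mu_{l,ij}$ are computed by programs of arbitrary cost.
\end{definition}

Messages may depend on the indices $i,j$, so unique identifiers are allowed.
They may also depend on every earlier state, which allows virtual nodes and
global attention.  Consider a message-passing network or graph transformer
that reads $W$ through $L$ layers, each aggregating $w$ scalars per node.
Softmax numerators and denominators both count toward $w$.  Its hidden vectors
are functions of the node features and earlier aggregates, so it has the form
of Eq.~\eqref{eq:states} with $S\le n(Lw+1)$.

\begin{theorem}[Width barrier]
\label{thm:width}
If $f$ exceeds 1-WL at order $K\le n/8$, then every aggregation network that
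computes $f$ near zero satisfies
\begin{equation}
S\ge\frac{n^2}{1024K},\qquad\text{and hence}\qquad Lw+1\ge\frac{n}{1024K}.
\label{eq:width}
\end{equation}
\end{theorem}

\begin{proof}
We bound the rank of a mixed Hessian, as \citet{abelson1980} does for smooth
communication protocols.  In the notation of Corollary~\ref{cor:cycle}, write
$U=U_1(X)$, $V=U_2(Y)$, and
\[
\mathcal B_W(X,Y)=D^2f(W)[U,V].
\]
The whole network is a program.  At a regular input, $g$ and every
$\mu_{l,ij}$ may be replaced by the smooth functions computed on their current
paths.  Consider the vector space of bilinear forms
\[
\sum_{l=1}^S\bigl(Dy_l[U]\,\alpha_l(Y)+\alpha'_l(X)\,Dy_l[V]\bigr),
\]
where $\alpha_l$ and $\alpha_l'$ are arbitrary linear forms.  Each member has
rank at most $2S$.

Differentiate Eq.~\eqref{eq:states} in the directions $U$ and $V$.  Terms in
which both derivatives fall on the explicit arguments $(W_{ij},W_{ji})$
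vanish, because $U$ and $V$ use disjoint node pairs.  Every other term has a
factor $Dy_{l'}[U]$ or $Dy_{l'}[V]$, or is a multiple of $D^2y_{l'}[U,V]$, with
$l'<l$.  By induction all forms $D^2y_l[U,V]$ lie in the space above, and so
does $\mathcal B_W$.  Regular inputs are dense and bounded rank is a closed
condition.  Thus $\operatorname{rank}\mathcal B_W\le2S$ for every $W$ near
zero.

By Eq.~\eqref{eq:trace} with $Z=I_r$,
\[
\lim_{t\to0}
\frac{\mathcal B_{W_*+tU_3(I_r)}(X,Y)-\mathcal B_{W_*}(X,Y)}{t}=c\tr(XY).
\]
Each difference quotient has rank at most $4S$, and the limit has rank $rp$.
Hence $4S\ge rp=r^2/K\ge n^2/(256K)$.
\end{proof}

For fixed $K$ the bound is tight up to a constant.  With one-hot identifiers,
one layer of width $n$ copies $W$ into the states, and the readout can then run
any program.  By Lemma~\ref{lem:persist}, a consistent analytic family computed
with $Lw=o(n)$ separates no 1-WL-equivalent pair.  Below that scale,
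identifiers give no additional separating power to models that remain
consistent, analytic, and exactly invariant.

\section{From Triangles to the Full Hierarchy}

Larger minors require higher derivatives, whose complexity we measure by
circuits.  For a polynomial $T$, let $\mult(T)$ be the least $s$ such that $T$
is a coefficientwise limit of polynomials computed by real arithmetic circuits
with at most $s$ multiplications and free affine operations.  Define
\[
\kappa(H)=\limsup_{r\to\infty}\frac{\log\mult(T_{H,r})}{\log r}.
\]

\begin{proposition}[Minor barrier]
\label{prop:minor}
Let $f$ be invariant and $C^K$ near zero.  Let $H$ have $m\ge1$ edges, no
isolated vertices, and maximum degree $\Delta$, and let $n\ge2^\Delta Kr$.  If
an occurring pattern with at most $K$ edges has $H$ as a minor, then
\begin{equation}
\mult(T_{H,r})\le(m+1)^2\,3^m\cost(f).
\label{eq:minor}
\end{equation}
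A program without branches yields an exact circuit, with no limit.
\end{proposition}

\begin{proof}
The left side of Eq.~\eqref{eq:budget} is at most $2Kqr\le n$, so
Theorem~\ref{thm:extract} applies.  At a fixed regular input $W$, the form
$D^mf(W)[U_1,\ldots,U_m]$ is the coefficient of
$\varepsilon_1\cdots\varepsilon_m$ when the program is run on
$W+\sum_e\varepsilon_eU_e$ in the algebra
$\R[\varepsilon_1,\ldots,\varepsilon_m]/(\varepsilon_1^2,\ldots,\varepsilon_m^2)$.
In this algebra a gate acts by its bivariate Taylor polynomial of degree $m$,
whose coefficients are constants.  That polynomial takes at most $(m+1)^2$
algebra products, each using at most $3^m$ scalar products.  Substitute the
linear maps $U_e(X_e)$, divide by $c$, and let $W\to W_*$ through regular
inputs.  Without branches, $W_*$ is itself regular.
\end{proof}

Every graph of treewidth at least three has a $K_4$ minor.  A consistent
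analytic family that exceeds 2-WL therefore has exponent at least
$\kappa(K_4)$.  Taking $H$ to be the whole pattern gives a statement about any
pair of graphs.

\begin{theorem}[Homomorphism counts are optimal separators]
\label{thm:hom}
Let a consistent analytic family separate $A$ and $B$.  There are a pattern $F$
with $\hom_F(A)\ne\hom_F(B)$ and an integer $C$ such that, on $r\times r$
inputs,
\[
\mult(\hom_F)=O\bigl(\cost(f_{Cr})+r^2\bigr).
\]
\end{theorem}

\begin{proof}
Take $F$, $K$, and $n_1$ from Lemma~\ref{lem:persist}, and let $H$ be the shadow
of $F$ without its isolated vertices.  To compute $\hom_F$ from $T_{H,r}$,
merge parallel and opposite edges entrywise and absorb loops into an incident
edge.  A vertex carrying only loops contributes a separate factor
$\sum_iW_{ii}^{\,l}$.  These steps use $O(r^2)$ multiplications, which settles
the case of empty $H$.  Otherwise let $C\ge2^\Delta K$ be a multiple of $n_1$
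and apply Proposition~\ref{prop:minor}.
\end{proof}

The constant in Eq.~\eqref{eq:minor} does not depend on $K$.  We can therefore
let the separation order grow almost linearly in $n$.  We use the grid-minor
theorem: for every $g$ there is $k$ such that treewidth greater than $k$ forces
a $g\times g$ grid minor \citep{robertson1986}.

\begin{theorem}[Polynomial cost and WL dimension]
\label{thm:hierarchy}
Fix $a>0$ and $0<\varepsilon<1$.  Suppose that for every $k$ there are
invariants $f_n$ of cost $O(n^a)$ that exceed $k$-WL at an order at most
$n^{1-\varepsilon}$, for all large multiples $n$ of some integer.  Then every
complete graph satisfies $\kappa(K_g)\le2a/\varepsilon$.

In particular, if $\sup_g\kappa(K_g)=\infty$, no consistent analytic family of
polynomial cost separates all nonisomorphic simple graphs of equal size and
maximum degree three.
\end{theorem}

\begin{proof}
Fix $g\ge2$, let $\Gamma$ be the $g\times g$ grid, and take $k$ from the
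grid-minor theorem.  Given a large $r$, choose an admissible
$n=O(r^{1/\varepsilon})$ with $n^\varepsilon\ge16r$.  The grid has maximum
degree at most four.  Lemma~\ref{lem:expand} and Proposition~\ref{prop:minor}
give $\mult(T_{\Gamma,r})=O(r^{a/\varepsilon})$.

The usual reduction from cliques to grids obtains $T_{K_g,s}$ from
$T_{\Gamma,s^2}$.  Label each grid vertex by a pair $(x,y)\in[s]^2$.  Let
horizontal edges force equal first coordinates and vertical edges force equal
second coordinates.  Vertex $(i,j)$ then has a label $(x_i,y_j)$.  Give it
weight $\mathbf 1\{x_i=y_i\}$ if $i=j$, weight $X_{ij}(x_i,y_j)$ if $i<j$, and
weight one otherwise.  Absorb each nontrivial weight into the edge on its
left, using the edge below for vertex $(1,1)$.  Every matrix entry is now a
variable or a constant, and the grid tensor equals $T_{K_g,s}$.  Hence
$\mult(T_{K_g,s})=O(s^{2a/\varepsilon})$.

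For every $k$ there are nonisomorphic graphs $A\equiv_kB$ of maximum degree
three \citep{cfi1992}.  A consistent analytic family that separates all of them
exceeds each $k$-WL at a constant order, by Lemma~\ref{lem:persist}.  The first
claim with $\varepsilon=1/2$ now gives the second.
\end{proof}

The hypothesis $\sup_g\kappa(K_g)=\infty$ is a border version of the algebraic
analogue of $\mathrm{FPT}\ne\mathrm{W}[1]$ \citep{blaser2019}.  Isomorphism of
bounded-degree graphs is decidable in polynomial time \citep{luks1982}.  The
obstruction to efficient universal models in Theorem~\ref{thm:hierarchy} is
thus independent of the difficulty of graph isomorphism.

\paragraph{Finite precision.}
Under polynomial derivative bounds, a reduction also exists for evaluation to
inverse-polynomial accuracy.  Proposition~\ref{prop:precision} shows that such
an evaluator counts triangles if the family exceeds 1-WL.  If the family
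exceeds $k$-WL, the evaluator needs time $n^{\Omega(k/\log k)}$ under the
Exponential Time Hypothesis (ETH).

\section{Implications}

For consistent analytic invariants, the first step beyond message passing has
a known cost.  The time exponent is $\omega$, and an aggregation network needs
as many states as the input has entries, up to a constant.  A new architecture,
a nonequivariant implementation, or a training scheme that removes dependence
on identifiers cannot lower either bound.

A cheaper expressive model must therefore relax an assumption.  It can use
sparsity of the input, accept invariance in distribution, or compute a function
that is nonsmooth or flat at the empty graph.  It can also separate graphs only
at a Taylor order that grows with $n$.  Appendix~\ref{app:sharp} gives
near-quadratic examples that use nonsmoothness and high order.  The optimal
dependence on $K$ between the constant and cubic ranges remains open.

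\appendix
\paragraph{Appendix guide.}
Appendix~\ref{app:proofs} treats acyclicity constraints and finite precision.
Appendix~\ref{app:sharp} shows why the order and smoothness assumptions are
present.  Appendix~\ref{app:prior} compares the results with earlier work.

\section{Additional Consequences and Proofs}
\label{app:proofs}

\subsection{Acyclicity constraints}
\label{app:dag}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
Extend $h$ to all matrices by ignoring the diagonal.  This preserves
invariance and cost.  We use the jet-ideal theorem of \citet{wu2026} at the
empty graph: a Taylor monomial whose edge support is acyclic has coefficient
zero.  That statement needs only the vanishing of $h$ on the coordinate
subspace spanned by those edges.

We claim that every occurring pattern has a directed cycle, counting loops as
cycles.  Otherwise choose an acyclic pattern $F$ with the most vertices among
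those occurring in some $P_j$.  Label its vertices by distinct nodes and
consider the resulting monomial.  If this monomial appears in $\hom_{F'}$, then
$F'$ maps onto $F$, bijectively on edges.  Thus $F'$ is acyclic and has at
least as many vertices as $F$.  If $F'$ occurs, maximality forces $F'=F$.  The
monomial therefore has a positive multiple of $c_F$ as its coefficient, a
contradiction.

By assumption $P_j(C)\ne0$ for some $j\le K$, so an occurring pattern $F$ has
$\hom_F(C)\ne0$.  Since $C$ has no loop or directed two-cycle, neither does
$F$.  The directed cycle in $F$ has length at least three and is a cycle of its
shadow.  Theorem~\ref{thm:time} applies.
\end{proof}

\subsection{Finite precision}

We use the following result of \citet{cohenaddad2021}, which strengthens
\citet{marx2010}.  Under ETH there is $\alpha>0$ such that, for every fixed
graph $H$ of treewidth $\tau\ge2$, binary constraint satisfaction with
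constraint graph $H$ and domain size $r$ cannot be decided in time
$O(r^{\alpha\tau/\log\tau})$.

\begin{proposition}[Approximate evaluation]
\label{prop:precision}
Let a consistent analytic family separate some $A\equiv_kB$.  Assume that for
every $j$ there is $b$ such that, for large $n$, the partial derivatives of
$f_n$ of order $j$ are bounded by $n^b$ wherever all $|W_{il}|\le n^{-b}$.  Fix
$a\ge2$.  Suppose that for every constant $c$, a word-RAM algorithm evaluates
$f_n$ within $n^{-c}$ in time $O(n^a)$ on rational entries of $O(\log n)$ bits.

Then, for some $H$ of treewidth greater than $k$, the value $T_{H,r}(X)$ on
zero--one matrices is computable in time $O(r^a)$.  For $k=1$ one may take $H$
to be a triangle.  Under ETH, $a=\Omega(k/\log k)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:persist} supplies an occurring pattern of treewidth greater than
$k$.  Let $H$ be its shadow without isolated vertices, or a triangle if $k=1$.
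Take $n=Cr$, where $C\ge2^\Delta K$ is a multiple of $n_1$.  The same pattern
$F_0$, with $j$ edges, works in Theorem~\ref{thm:extract} for every $r$.  The
scalar in Eq.~\eqref{eq:origin} satisfies $|\gamma|=\Omega(n^{-2K})$, and all
entries of the $U_e$ lie in $\{-1,0,1\}$.  We have
\[
\sum_{I\subseteq E(F_0)}(-1)^{j-|I|}f_n\Bigl(t\sum_{e\in I}U_e\Bigr)
=\int_{[0,t]^j}D^jf_n\Bigl(\sum_eu_eU_e\Bigr)\bigl[(U_e)_e\bigr]\,du.
\]
Let $b$ be the constant for order $j+1$.  If $jt\le n^{-b}$, the integrand
differs from $\gamma T_{H,r}(X)$ by at most $jt\,n^{b+2j+2}$.  Choose $t$ to be
a sufficiently small inverse-polynomial power of two.  Then $2^j$ evaluations
determine $\gamma T_{H,r}(X)$ to any prescribed inverse-polynomial error.  The
same computation on all-ones matrices estimates $\gamma r^{|V(H)|}$, and hence
$\gamma$.  Division and rounding recover the integer
$T_{H,r}(X)\le r^{|V(H)|}$.  This integer counts the solutions of the
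constraint problem with relations $X_e$, so the ETH bound applies.
\end{proof}

\section{Sharpness of the Assumptions}
\label{app:sharp}

The first construction encodes the row sign of a Latin square, a parity
familiar from the work of \citet{alon1992}.

\begin{proposition}[A cheap invariant of high order]
Let $n\ge8$ be a power of two.  The polynomial
\begin{equation}
\Lambda(W)=\prod_{i=1}^n\ \prod_{j<l}(W_{il}-W_{ij})
\end{equation}
is invariant, exceeds 1-WL at order $n^2(n-1)/2$, and is computable with
$O(n^2\log^3n)$ arithmetic operations.
\end{proposition}

\begin{proof}
Relabeling by $\sigma$ permutes the rows and multiplies each row's Vandermonde
product by the sign of $\sigma$.  Since $n$ is even, $\Lambda$ is invariant.
To evaluate a row, split it into halves and recurse.  The product of the
differences between halves is obtained by evaluating one monic polynomial at
$n/2$ points, which takes $O(n\log^2n)$ operations
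\citep[Chapter~3]{bcs1997}.  A row therefore costs $O(n\log^3n)$.

Consider symmetric matrices with zero diagonal whose rows are permutations of
$0,\ldots,n-1$.  All are 1-WL-equivalent, because every node sees the same
multiset of weights.  On these matrices, $\Lambda$ is a positive constant times
the product of the row signs.  As $n$ is even, renaming nodes or symbols does
not change this product.  It suffices to give examples of both signs.

First take $A_{xy}=x+y$ on a vector space of size $n$ over $\mathbb F_2$.  Each
row is the identity or a product of $n/2$ transpositions, so the sign is $+1$.
Next use nodes and symbols $\mathbb Z_{n-1}\cup\{\infty\}$.  Put the symbol
$\infty$ on the diagonal, and set $B_{ij}=i+j$ for distinct finite $i,j$ and
$B_{i\infty}=B_{\infty i}=2i$.  Each of the $n-1$ finite rows is a translation
of odd order followed by a transposition, so these rows contribute $-1$.  The
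last row is multiplication by two modulo $n-1$.  It has
$1+\cdots+(n/2-1)=n(n-2)/8$ inversions, an even number.  Renaming the symbols
so that $\infty$ becomes zero gives $\Lambda(B)=-\Lambda(A)\ne0$.
\end{proof}

If $\omega>2$, no lower bound of the form $n^\omega/K^{o(1)}$ can therefore hold
for all invariant polynomials that exceed 1-WL.

\begin{proposition}[A cheap nonsmooth invariant]
There is a piecewise linear invariant, consistent under padding, that separates
an eight-cycle from two four-cycles and is computable in $O(n^2\log n)$ time.
\end{proposition}

\begin{proof}
Give the pair $\{i,j\}$ weight $|W_{ij}|+|W_{ji}|$.  Take the maximum, over all
four-cycles, of the smallest weight on the cycle, with value zero if $n<4$.
Only the running time needs proof.  Sort the weights and search for the largest
threshold whose graph contains a four-cycle.  To test one threshold, enumerate
paths with two edges until a pair of endpoints repeats.  This stops after
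$O(n^2)$ steps.
\end{proof}

\section{Relation to Prior Work}
\label{app:prior}

Table~\ref{tab:prior} separates the established ingredients from the present
claims.  Homomorphism bases, identity matrices for edge contraction, and rank
bounds from derivatives are classical.  Signed gadgets that filter
homomorphism counts appear in \citet{curticapy2024}.  The additional step in
Theorem~\ref{thm:extract} places all ties and fillers in a symmetric base
point, so that only the edges of $H$ are differentiated.  For other recent
work on universality and hardness under permutation invariance, see
\citet{cost2026}.

\begin{table}[ht]
\centering
\small
\caption{Earlier results and what is added here.}
\label{tab:prior}
\begin{tabular}{p{0.22\textwidth}p{0.34\textwidth}p{0.34\textwidth}}
\toprule
Work & Earlier result & Present result\\
\midrule
\citet{xu2019,morris2019,geerts2022}
& WL bounds for architectures with equivariant layers.
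& Only the output is required to be invariant.\\
\addlinespace
\citet{anderson2017,dawar2025}
& Unconditional characterizations of small symmetric circuits.
& Programs are unrestricted; time bounds are expressed through $\omega$ and
$\kappa$.\\
\addlinespace
\citet{cdm2017,curticapy2024,dwivedi2026}
& Hardness of linear combinations of homomorphism counts or polynomials.
& Smooth functions and branching programs are covered.  The cost overhead
depends only on the minor, allowing orders up to $n^{1-\varepsilon}$.\\
\addlinespace
\citet{baur1983,saha2026}
& Differentiation reduces matrix multiplication to specific functions, such as
determinants and transformers.
& The reduction applies to every smooth invariant with a cycle in a Taylor
pattern of order at most $n/8$.\\
\addlinespace
\citet{loukas2020,sanford2023}
& Depth--width bounds for particular graph tasks at bounded precision.
& One bound covers every smooth invariant that exceeds 1-WL at order
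$K\le n/8$, with exact real states.\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
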